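\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Auto-Regressive Approximation of Locally Stationary Functional Time Series with Arbitrary Local Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auto-regressive (AR) approximation is the basis of linear forecasting for curves whose dynamics change slowly. The existing theory requires short memory, a uniformly positive definite covariance and smooth curves. We show that none of these is needed if the series is sampled from a jointly stationary family that is mean-square continuous in rescaled time. Every such series satisfies a finite-order functional AR equation with smoothly varying kernels and white noise, up to a remainder that is small in mean square, uniformly in time. The local spectra may be unbounded, singular or of changing rank. The noise is defined on an extended probability space and is not the innovation sequence. A two-dimensional Gaussian example shows that in general it cannot be even approximately orthogonal to the past. Under Lipschitz time variation and either of two polynomial dependence conditions, one of which allows long memory, the mean squared remainder at order $b$ is $O(1/\log b)$ plus the basis truncation error. The associated forecast is asymptotically as accurate as any linear forecast whose kernels have a bounded sum of norms.
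\end{abstract}

\section{Introduction}

Linear forecasts of a curve are usually obtained by regressing it on a moderate number of its predecessors; see \cite{Bosq,Aue} for stationary series and \cite{vDE} for time-varying ones. For a stationary series this practice needs no justification beyond second moments. The best linear predictor from $b$ lags converges to the best linear predictor from the whole past, so the series satisfies an auto-regressive (AR) equation up to white noise and a vanishing remainder. Long memory, periodic components and zeros of the spectrum do not affect this conclusion.

This article asks whether the same is true when the dynamics change slowly. The starting point is Theorem 1 of Cui and Zhou \cite{CZ}. It approximates a locally stationary functional time series of length $n$ by a functional AR equation of order $b$, built on $p$ basis functions, with remainder
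\begin{equation}\label{czrate}
O_{\mathbb P}\big(p^{1/2}b^{2-\tau}(\log b)^{\tau-1}+p^{1/2}b^3/n+p^{-d_1}\big).
\end{equation}
That theorem assumes that the curves have $d_1$ derivatives, that the local covariances are differentiable in time and decay like $|h|^{-\tau}$ in the lag $h$, and that the standardized basis scores are uniformly positive definite in covariance (UPDC). The bound can tend to zero only if $\tau>2$. Long memory, random periodic components, over-differenced series and curves driven by a few dynamic factors are therefore excluded.

The stationary argument cannot simply be repeated at each time point. The whitening filter is not a continuous function of the spectral density (see \cite{ESS}). For vector or functional data there is a further difficulty: a component of negligible variance can be essential for predicting a large one, and it may fade out over time.

Our main result, Theorem \ref{main}, removes all four assumptions for series sampled from a mean-square continuous, jointly stationary family. This class contains the physical representation model of \cite[Example 1]{CZ}, with no condition on its dependence. The price is that the white noise is no longer the innovation sequence. Theorem \ref{nogo} shows that this is unavoidable, already for a Gaussian series with two components and exponentially decaying covariances. Theorem \ref{rate} gives a logarithmic rate under polynomial dependence conditions, one of which allows long memory. For comparison, Proposition \ref{updc} sharpens \eqref{czrate} at times $i>b$ when short memory and UPDC are kept.

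The proof starts from a ridge-regularized predictor, which whitens the data only after artificial noise has been added. We show that the dimension count needed to dispense with this noise is nearly satisfied at every time point. We then replace the noise by strongly delayed all-pass transforms of the data. The local constructions are joined by switching between them one frequency at a time. Several tools are classical: whitening by projection \cite{HL}, removal of singular spectrum by peak functions \cite{Hoffman}, the use of Blaschke factors to produce non-fundamental white noise \cite{LR}, and symmetric orthogonalization \cite{Lowdin}.

AR approximation of non-stationary scalar series was established by Ding and Zhou \cite{DZ}, and Krampe and Subba Rao \cite{KSR} studied the multivariate case through inverse covariance operators. More recently, Cui, Dette and Zhou \cite{CDZ} used a stationary functional version, with the same first term as in \eqref{czrate}, for specification testing. Ding, Qian and Wang \cite{DQW} obtained the remainder $O_{\mathbb P}(n^{-1}\log^3n)$ in fixed dimension under exponentially decaying dependence. These approximations rest on short memory and non-degenerate covariances. Long memory, non-invertibility and singular spectra have been treated for stationary series, for instance in \cite{Poskitt,ADCF}. We know of no published approximation that is uniform in time and leaves the local spectra unrestricted.

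Section \ref{sec2} states the approximation results and Section \ref{sec3} applies them to forecasting. All results concern population quantities; estimation is not considered. Appendix \ref{appA} constructs the filter, Appendix \ref{appB} proves the theorems, and Appendix \ref{appC} lists the known results that we use.

\section{Functional AR approximation with arbitrary local spectra}\label{sec2}

We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the $\mathcal L^2$ norm of a function or kernel. The operator norm is $\|\cdot\|$, and $\|Z\|_2=(\EE|Z|^2)^{1/2}$ for a random element $Z$. Hermitian matrices are compared in the positive semi-definite order. All random elements are real, centered and square integrable, and $t_i=i/n$. As in \cite{CZ}, a \emph{white noise} is a sequence of pairwise uncorrelated elements whose covariances may depend on time. The probability space may be extended by independent Gaussian variables. The constant $C$ may change from line to line.

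\subsection{Locally stationary functional time series}

Let $Y_1,\dots,Y_n$ be a triangular array in $\mathcal L^2([0,1])$. The main theorem uses only the following condition.

\begin{assumption}\label{A1}
There are random functions $X_i(t)\in\mathcal L^2([0,1])$, $i\in\mathbb Z$, $t\in[0,1]$, such that $\Cov(X_i(t),X_k(s))$ depends on $(i,k)$ only through $i-k$, the map $t\mapsto X_0(t)$ is continuous in $\|\cdot\|_2$, and $\max_{1\le i\le n}\|Y_i-X_i(t_i)\|_2\to0$.
\end{assumption}

For rates we use either of two quantitative conditions. The first is stated in terms of covariances.

\begin{definition}\label{reg}
Let $K\ge1$ and $\tau>1$. A Hilbert space valued array $\{Y_i\}$, indexed by an interval in $\{1,\dots,n\}$, is $(K,\tau)$-regular if there are stationary autocovariance functions $\Gamma(t,\cdot)$, $t\in[0,1]$, such that for all $i,k,h,s,t$,
\begin{gather*}
\|\Cov(Y_i,Y_k)-\Gamma(t_i,i-k)\|\le K\frac{1+|i-k|}{n},\qquad \|\Gamma(t,h)-\Gamma(s,h)\|\le K|t-s|,\\
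\|\Cov(Y_i,Y_k)\|\le K(1+|i-k|)^{-\tau},\qquad \|\Gamma(t,h)\|\le K(1+|h|)^{-\tau}.
\end{gather*}
\end{definition}

\begin{assumption}\label{A2}
The array $Y_1,\dots,Y_n$ is $(K,\tau)$-regular with $\Gamma$ independent of $n$. Moreover $\EE|Y_i|^2\le K$ and $\tr\Gamma(t,0)\le K$.
\end{assumption}

The first line of Definition \ref{reg} is the notion of local stationarity in \cite{CZ}, read in operator norm. In \cite{CZ} decay is stated for the local covariances and is also used for the actual ones. We list both, and Remark \ref{echo} shows that decay of $\Gamma$ alone would not suffice here.

\begin{assumption}\label{A3}
We have $Y_i=X_i(t_i)$, where $X_i(t)=H(t,\eta_i,\eta_{i-1},\dots)$ and the $\eta_i$ are i.i.d. For some $K\ge1$ and $\beta>0$, and all $s,t\in[0,1]$ and $M\ge1$,
\begin{gather*}
\|X_0(t)\|_2\le K,\qquad \|X_0(t)-X_0(s)\|_2\le K|t-s|,\\
\|X_0(t)-\EE[X_0(t)\mid\eta_0,\dots,\eta_{1-M}]\|_2\le KM^{-\beta}.
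\end{gather*}
\end{assumption}

\begin{example}
Let $X_i(t)=\sum_{j\ge0}D_j(t)\eta_{i-j}$, with i.i.d.\ $\eta_i$ and operators satisfying $\|D_j(t)\|+\|\partial_tD_j(t)\|\le C(1+j)^{-1/2-\beta}$. Then Assumptions \ref{A1} and \ref{A3} hold for $Y_i=X_i(t_i)$. For $\beta<1/2$ the covariances need not be summable, and nothing is required of the rank of the transfer function. Assumption \ref{A1} continues to hold after adding an independent stationary random sinusoid, multiplied by a continuous $\mathcal L^2$-valued function of $t$.
\end{example}

Fix any orthonormal basis $\{\alpha_k\}$ of $\mathcal L^2([0,1])$ and put $\alpha=(\alpha_1,\dots,\alpha_p)^\top$. The score vectors and the truncation error are
\[
r_i=\int_0^1Y_i(u)\alpha(u)\,\dee u,\qquad T_p=\max_{1\le i\le n}\EE|Y_i-\alpha^\top r_i|^2 .
\]
The smoothness assumption of \cite{CZ}, in its mean-square form, gives $T_p=O(p^{-2d_1-1})$.

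\subsection{Functional AR approximation theory}

Given kernels $\psi_1,\dots,\psi_b$ and a white noise $\{\varepsilon_i\}$, define the remainder $R_i$ by
\begin{equation}\label{far}
Y_i(u)=\sum_{j=1}^b\int_0^1\psi_j(t_i,u,v)Y_{i-j}(v)\,\dee v+\varepsilon_i(u)+R_i(u),\qquad b<i\le n .
\end{equation}
We call the kernels \emph{smooth of dimension $p$} if $\psi_j(t,u,v)=\alpha(u)^\top\Psi_j(t)\alpha(v)$, where the $\Psi_j$ are infinitely differentiable $p\times p$ matrix functions.

\begin{theorem}\label{main}
Suppose that Assumption \ref{A1} holds. For every $\delta>0$ there are integers $b,p$ and smooth kernels $\psi_1,\dots,\psi_b$ of dimension $p$, all independent of $n$, with the following property. For every sufficiently large $n$ there is a white noise $\{\varepsilon_i\}$ such that
\[
\max_{b<i\le n}\|R_i\|_2\le\delta .
\]
\end{theorem}

By a diagonal argument, the remainder can be made to tend to zero along any sequence of orders $b_n\to\infty$ with $b_n<n$, however slowly it grows. Like the theorem of \cite{CZ}, Theorem \ref{main} concerns the equation \eqref{far}; it does not assert that the recursion is stable. Our noise may depend on the whole sample. Its variance is not inflated, since Theorem \ref{forecast} below shows that the AR part is a nearly optimal forecast.

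The noise in \cite{CZ} is the innovation sequence of the scores. The next theorem shows that no approximation of that kind extends to the present generality.

\begin{theorem}\label{nogo}
There is a Gaussian series with values in the span of $\alpha_1,\alpha_2$ that satisfies Assumptions \ref{A1}--\ref{A3}, for every $\tau$ and $\beta$ and a suitable $K$, and has the following property. For all $1\le b\le n/4$, all kernels, with arbitrary dependence on $t$, and every white noise,
\[
\max_{b<i\le n}\|R_i\|_2>\frac1{100}\qquad\text{or}\qquad
\max_{b<i\le n}\Big(\sum_{k<i}\|\Cov(\varepsilon_i,Y_k)\|^2\Big)^{1/2}>\frac1{100}.
\]
\end{theorem}

This also rules out the obvious regularization. If independent noise of variance $\lambda$ is added to the scores, the innovations of the perturbed series satisfy $\sum_{k<i}\|\Cov(\varepsilon_i,r_k)\|^2=O(\lambda)$. So for small $\lambda$ they cannot serve as the noise in Theorem \ref{main}.

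We next quantify the remainder.

\begin{theorem}\label{rate}
(i) Suppose that Assumption \ref{A2} or Assumption \ref{A3} holds. There are positive constants $\theta,C,C_q$, depending only on $K$ and on $\tau$ or $\beta$ (and on $q$), with the following property. For $2\le b<n$ and $1\le p\le b^\theta$ there are smooth kernels of dimension $p$, independent of $n$, and a white noise such that
\[
\max_{b<i\le n}\EE|R_i|^2\le\frac{C}{\log b}+T_p,\qquad
\sup_t\sum_{j=1}^b|\partial_t^q\psi_j(t,\cdot,\cdot)|\le C_q\,b^{(q+1)/20}\quad(q\ge0).
\]
(ii) Given $K$ and $\tau$, there is $c>0$ such that, for all large $b$ and all $n\ge30\,b\log b$, some stationary Gaussian series satisfying Assumption \ref{A2} and $T_1=0$ has $\max_{b<i\le n}\EE|R_i|^2\ge c/\log b$ for all kernels and every white noise.
\end{theorem}

Thus the logarithmic term has the exact order under Assumption \ref{A2}. We have not tried to optimize $\theta$. Finally we return to the setting of \cite{CZ}, with the hypotheses imposed on the standardized scores, as they are used in the proofs there.

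\begin{proposition}\label{updc}
Let $D=\operatorname{diag}(f_1,\dots,f_p)>0$ with $\tr D^2\le K$, and let $x_i=D^{-1}r_i$ be $(K,\tau)$-regular. Suppose that the covariance matrix of $(x_1,\dots,x_n)$ and the matrices $\sum_h\Gamma(t,h)e^{\ii h\omega}$ are at least $I/K$. Let $\Phi_j(t)$ be the order $b$ Yule--Walker coefficients of $\Gamma(t,\cdot)$, and let $\epsilon_i$ be the innovations of $\{x_i\}$. With $\Psi_j=D\Phi_jD^{-1}$ and $\varepsilon_i=\alpha^\top D\epsilon_i$,
\[
\max_{b<i\le n}\|R_i\|_2\le C\big(b^{1/2-\tau}+n^{-(2\tau-1)/(2\tau+2)}\big)+T_p^{1/2},
\]
where $C$ depends only on $K$ and $\tau$.
\end{proposition}

The second term is at most $b^{1/2-\tau}+b^{3/2}/n$ for every $b$. Hence, when $T_p=O(p^{-2d_1-1})$, each term of \eqref{czrate} is reduced, with the kernels and the noise of \cite{CZ}.

\section{Application to short-term forecasting}\label{sec3}

Let $\widetilde Y_i$ denote the sum on the right of \eqref{far}. We compare it with an arbitrary linear forecast from the whole past,
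\[
\widehat Y_i(u)=\sum_{j=1}^{i-1}\int_0^1g_j(u,v)Y_{i-j}(v)\,\dee v,\qquad \mathcal N(g)=\sum_{j=1}^{i-1}|g_j| .
\]
The kernels $g_j$ may depend on $i$, on $n$ and on the law of the series.

\begin{theorem}\label{forecast}
The kernels in Theorem \ref{main} and in Theorem \ref{rate}(i) can be chosen so that, in addition, for all $b<i\le n$ and all $g$,
\[
\|Y_i-\widetilde Y_i\|_2\le\|Y_i-\widehat Y_i\|_2+\{1+\mathcal N(g)\}\,\Delta .
\]
Here $\Delta=\delta$ for all large $n$ in the setting of Theorem \ref{main}, and $\Delta=Cb^{-\theta/2}+T_p^{1/2}$ in the setting of Theorem \ref{rate}(i).
\end{theorem}

Some restriction on the size of $g$ is necessary. For the series of Theorem \ref{nogo}, an unrestricted linear forecast of $Y_n$ attains mean squared error $1/2$, while every forecast of order $b\le n/4$ has mean squared error at least $1$.

\appendix
\section{Additional results}\label{appA}

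Put $\kappa=(\tau-1)/(\tau+1)$. Splitting the sum at $1+|h|=x^{-1/(\tau+1)}$ gives
\begin{equation}\label{sum}
\sum_{h\in\mathbb Z}\min\{x(1+|h|),(1+|h|)^{-\tau}\}\le Cx^\kappa,\qquad x>0 .
\end{equation}
An integral without a differential is taken over $[-\pi,\pi]$ with respect to $\dee\omega/2\pi$. For a matrix function $G(\omega)$ put $\|G\|_2=(\int|G|^2)^{1/2}$ and $\|G\|_\infty=\sup_\omega\|G(\omega)\|$. A \emph{monic filter} is a function $I+\sum_{j\ge1}G_je^{\ii j\omega}$ with square-summable coefficients. Scalars added to matrices stand for multiples of $I$. For $\Sigma\ge0$, let $\tail_d(\Sigma)$ be the sum of all but the $d$ largest eigenvalues of $\Sigma$.

A $(K,\tau)$-regular array in $\mathbb R^p$ has the local spectral density $F(t,\omega)=\sum_h\Gamma(t,h)e^{\ii h\omega}\ge0$, and $F(t,-\omega)=\overline{F(t,\omega)}$. By \eqref{sum}, there is $C_*=C_*(\tau)\ge1$ with
\begin{equation}\label{holder}
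\|F(t,\omega)\|\le C_*K,\qquad\|F(t,\omega)-F(s,\omega')\|\le C_*K(|t-s|+|\omega-\omega'|)^\kappa .
\end{equation}

The following proposition is the core of the paper. Its constants do not depend on $K$, which is what allows us to pass to arbitrary spectra.

\begin{proposition}\label{core}
Let $r_1,\dots,r_n$ be any $(K,\tau)$-regular array in $\mathbb R^p$ with $\tr\Gamma(t,0)\le V$. Let $0<\lambda\le1/2$ and $p\le\lambda^{-1/2}$. There are an integer $L$ with $\max(K,\lambda^{-14})\le L\le C(K/\lambda)^{14/\kappa}$ and a monic filter $A(t,\omega)=\sum_{j=0}^LA_j(t)e^{\ii j\omega}$ with real, infinitely differentiable coefficients, both independent of $n$, such that
\begin{equation}\label{size}
\|A(t,\cdot)\|_\infty\le C\lambda^{-2},\qquad\sum_j|\partial_t^qA_j(t)|\le C_qL^{q+1}\quad(q\ge0).
\end{equation}
Let $n\ge L^{4(\tau+4)/\kappa}$ and $Z_i=\sum_jA_j(t_i)r_{i-j}$ for $L<i\le n$. There is a white noise $\{e_i\}$ such that, for all these $i$ and all real matrices $G_j$,
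\begin{align}
\EE|Z_i-e_i|^2&\le C/\log(1/\lambda),\label{white}\\
\EE|Z_i|^2&\le\EE\Big|r_i-\sum_{j=1}^{i-1}G_jr_{i-j}\Big|^2+\lambda\sum_j|G_j|^2+C\lambda^{1/2}.\label{oracle}
\end{align}
The constants depend only on $V$, $\tau$ and $q$.
\end{proposition}

We need three lemmas. The first turns a nearly constant local spectrum into an exact white noise.

\begin{lemma}\label{transfer}
Let $\{Z_i\}$ be $(\Lambda,\tau)$-regular in $\mathbb R^p$ with local spectral density $g$. There is a white noise $\{e_i\}$ such that, for every $i$ and every constant matrix $S$,
\[
\EE|Z_i-e_i|^2\le\|g(t_i,\cdot)^{1/2}-S\|_2^2+Cp\Lambda n^{-\kappa/4}.
\]
\end{lemma}

\pf{Proof} Let $\mathbf C$ be the covariance matrix of the stacked vector $Z$. Write $Z=\mathbf C^{1/2}\xi$ with $\Cov(\xi)=I$, using independent Gaussian variables on $\ker\mathbf C$. Put $S_i=(\mathbf C^{1/2})_{ii}$ and $e_i=S_i\xi_i$. This is a white noise, and $\EE|Z_i-e_i|^2=\tr\mathbf C_{ii}-|S_i|^2$.

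Fix $i$ and write $g=g(t_i,\cdot)$. Let $\mathbf T$ be the block Toeplitz matrix with symbol $g$ on the same index set. Let $\chi$ be block diagonal with scalar blocks $\chi_k=(1-|k-i|/\sqrt n)_+$. The $(k,l)$ block of $\mathbf C\chi-\chi\mathbf T$ equals $\mathbf C_{kl}(\chi_l-\chi_k)+\chi_k(\mathbf C_{kl}-\mathbf T_{kl})$. With $h=k-l$, its norm is at most $2\Lambda\min\{(1+|h|)/\sqrt n,(1+|h|)^{-\tau}\}$. The Schur test and \eqref{sum} give
\begin{equation}\label{comm}
\|\mathbf C\chi-\chi\mathbf T\|\le C\Lambda n^{-\kappa/2}.
\end{equation}
Since $\chi_i=1$, Lemma \ref{sqrt} yields $\|S_i-(\mathbf T^{1/2})_{ii}\|\le C\Lambda^{1/2}n^{-\kappa/4}$. Both matrices have norm at most $\Lambda^{1/2}$.

The Toeplitz matrix with symbol $g^{1/2}$ is a compression of multiplication by $g^{1/2}$, so its square is at most $\mathbf T$. The square root is operator monotone, whence $(\mathbf T^{1/2})_{ii}\ge\int g^{1/2}\ge0$. Therefore
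\[
\tr\mathbf C_{ii}-|S_i|^2\le\int|g^{1/2}|^2-\Big|\int g^{1/2}\Big|^2+Cp\Lambda n^{-\kappa/4}.
\]
The difference of the first two terms on the right is $\min_S\|g^{1/2}-S\|_2^2$. \done

The second lemma describes the ridge predictor. Part (c) is the dimension count mentioned in the introduction.

\begin{lemma}\label{ridge}
In the setting of Proposition \ref{core}, for each $t$ there are a monic filter $B(t,\cdot)$ with real coefficients and a real matrix $\Sigma(t)\ge\lambda$ such that $B(F+\lambda)B^*=\Sigma(t)$ for almost every $\omega$, and $\Sigma(t)\le\int G(F+\lambda)G^*$ for every monic filter $G$. Moreover:
\begin{itemize}
\item[(a)] $\tr\Sigma(t)\le V+1$, and $|B(t,\omega)|\le C\lambda^{-1/2}$ almost everywhere.
\item[(b)] If $x=\|F(t,\cdot)-F(s,\cdot+h)\|_\infty$, then $\|B(t,\cdot)-B(s,\cdot+h)\|_2\le C\lambda^{-3/2}x$ and $\|\Sigma(t)-\Sigma(s)\|\le Cx/\lambda$.
\item[(c)] If $d(t,\omega)$ is the number of eigenvalues of $F(t,\omega)$ above $\lambda$, then
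\[
\int\tail_{d(t,\omega)}(\Sigma(t))\le C/\log(1/\lambda).
\]
\end{itemize}
\end{lemma}

\pf{Proof} Fix $t$ and $\mu>0$. Orthogonal projection, row by row, gives a unique monic $B_\mu$ such that $\int B_\mu(F+\mu)E^*=0$ for every square integrable $E$ having only positive frequencies. Its coefficients are real by uniqueness. Taking $E=e^{\ii j\omega}B_\mu$, $j\ge1$, shows that the Hermitian function $B_\mu(F+\mu)B_\mu^*$ is a constant $\Sigma_\mu$. The minimality property follows from orthogonality, and $\Sigma_\mu\ge\mu\int B_\mu B_\mu^*\ge\mu$. Comparison with $G=I$ gives $\tr\Sigma_\mu\le V+p\mu\le V+1$ for $\mu\le\lambda^{1/2}$. Put $B=B_\lambda$ and $\Sigma=\Sigma_\lambda$. Then (a) follows from $\lambda BB^*\le\Sigma$.

For (b), note that $B'=B(s,\cdot+h)$ is the filter associated with $F'=F(s,\cdot+h)$. With $E=B-B'$, the two orthogonality relations give
\[
\lambda\|E\|_2^2\le\tr\int E(F'+\lambda)E^*=\tr\int B(F'-F)E^*\le x\|B\|_2\|E\|_2 .
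\]
Also $\Sigma(s)\le\int B(F'+\lambda)B^*\le\Sigma(t)+Cx/\lambda$, and symmetrically.

For (c), let $F_+$ be the spectral part of $F$ with eigenvalues above $\lambda$. For $\mu\ge\lambda$ and almost every $\omega$,
\[
\Sigma_\lambda\le\Sigma_\mu\le B_\mu F_+B_\mu^*+2\mu B_\mu B_\mu^* .
\]
The first term on the right has rank at most $d(t,\omega)$, so $\tail_{d(t,\omega)}(\Sigma_\lambda)\le2\mu|B_\mu|^2$. By minimality, $\tr\Sigma_{\mu/2}\le\tr\Sigma_\mu-\frac\mu2\|B_\mu\|_2^2$. Hence
\[
\int\tail_{d(t,\omega)}(\Sigma_\lambda)\le4(\tr\Sigma_\mu-\tr\Sigma_{\mu/2}).
\]
Sum this over $\mu=2^k\lambda\le\lambda^{1/2}$, $k\ge0$. There are at least $\frac12\log_2(1/\lambda)$ terms, and the right sides add up to at most $4(V+1)$. \done

The third lemma works at a single time and frequency. The variable $\zeta$ will later be a long delay.

\begin{lemma}\label{complete}
Let $0<\lambda\le1/2$ and $J=\lceil\lambda^{-2}\rceil$. Let $B$, $F\ge0$ and $\Sigma>0$ be $p\times p$ matrices with $B(F+\lambda/2)B^*\le\Sigma$, and put $S=\Sigma^{1/2}$. Suppose that $d$ eigenvalues of $F$ are at least $\lambda/2$. Then there are matrices $G_1,\dots,G_J$ with $\sum_l|G_l|\le4\sqrt p\,|S|\lambda^{-3/2}$ such that, for all $|\zeta|=1$, the matrix $W=(B+\sum_lG_l\zeta^l)F^{1/2}$ satisfies
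\[
|(WW^*)^{1/2}-S|\le3\tail_d(\Sigma)^{1/2}+3\lambda|S|,\qquad|W|\le(1+2\lambda)|S| .
\]
\end{lemma}

\pf{Proof} Put $X=S^{-1}BF^{1/2}$. Then $\|X\|\le1$ and $\|S^{-1}B\|\le(2/\lambda)^{1/2}$. Let $P$ project onto $d$ leading eigenvectors of $\Sigma$. Take a singular value decomposition $PX=\sum_{k\le d}\sigma_ka_kc_k^*$, where the $a_k$ form an orthonormal basis of the range of $P$. Say $\sigma_k>\lambda$ exactly for $k\le d'$.

For $k\le d'$ put $v_k=c_k$ and $\rho_k=\min(\sigma_k,1-\lambda)$. Note that $v_k^*=\sigma_k^{-1}a_k^*S^{-1}BF^{1/2}$. For $d'<k\le d$ put $\rho_k=0$, and choose $v_k$ in the span of $d$ leading eigenvectors of $F$ so that $v_1,\dots,v_d$ are orthonormal. This is possible because orthogonality to $v_1,\dots,v_{d'}$ imposes only $d'$ conditions. In both cases $v_k^*=z_k^*F^{1/2}$ for a vector with $|z_k|\le2\lambda^{-3/2}$. Define
\[
U(\zeta)=\sum_{k\le d}\frac{\rho_k+\zeta}{1+\rho_k\zeta}\,a_kv_k^*,\qquad
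G_l=S\sum_{k\le d}(1-\rho_k^2)(-\rho_k)^{l-1}a_kz_k^* .
\]
The bound on $\sum_l|G_l|$ follows from $\sum_{l\ge1}(1-\rho^2)\rho^{l-1}\le2$ and $\sum_k|Sa_k|\le\sqrt p\,|S|$.

On the unit circle $UU^*=P$. Also $\|U(0)-PX\|\le\lambda$, and $G_lF^{1/2}$ is the $l$th Taylor coefficient of $SU$. The Taylor remainder of $U$ after order $J$ has norm at most $2(1-\lambda)^J\le2e^{-1/\lambda}\le\lambda$. Consequently
\[
W=SU(\zeta)+S(I-P)X+E,\qquad|E|\le2\lambda|S| .
\]
The first two terms have orthogonal ranges and norms at most $|SP|$ and $|S(I-P)|=\tail_d(\Sigma)^{1/2}$. This gives the bound on $|W|$. Since $(SUU^*S)^{1/2}=SP$, Lemma \ref{AY} gives
\[
|(WW^*)^{1/2}-S|\le\sqrt2\{\tail_d(\Sigma)^{1/2}+2\lambda|S|\}+\tail_d(\Sigma)^{1/2},
\]
as required. \done

\pf{Proof of Proposition \ref{core}} Set
\[
N=\big\lceil5(C_*K^2\lambda^{-6})^{1/\kappa}\big\rceil,\qquad m=N^2,\qquad L=(J+1)m .
\]
The stated bounds on $L$ hold. By \eqref{holder}, $F$ changes by at most $\lambda^6/K$ between points with $|t-s|+|\omega-\omega'|\le5/N$.

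\emph{Step 1: a piecewise constant construction.} Divide $[0,\pi)$ into $N$ equal arcs. To each arc and each $\nu\in\{0,\dots,N\}$ attach three matrices: the value $F_\circ$ of $F(\nu/N,\cdot)$ at the left end of the arc, the mean $B_\circ$ of $B(\nu/N,\cdot)$ over the arc, and $\Sigma_\circ=\Sigma(\nu/N)$. On the arc, $F_\circ+\lambda/2\le F(\nu/N,\cdot)+\lambda$. By convexity, $B_\circ(F_\circ+\lambda/2)B_\circ^*\le\Sigma_\circ$. Apply Lemma \ref{complete}, with $d$ the number of eigenvalues of $F_\circ$ that are at least $\lambda/2$. It gives matrices $G_l$ with $\sum_l|G_l|\le C\lambda^{-2}$.

To $(t,\omega)\in[0,1]\times[0,\pi)$ assign the arc containing $\omega$ and the index
\begin{equation}\label{tilt}
\nu(t,\omega)=\lfloor Nt+\omega/\pi\rfloor .
\end{equation}
This makes $F_\circ,B_\circ,\Sigma_\circ,G_l$ functions of $(t,\omega)$. Extend them to negative $\omega$ by complex conjugation, and put
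\[
A_\circ(t,\omega)=B_\circ(t,\omega)+\sum_{l=1}^JG_l(t,\omega)e^{\ii lm\omega},\qquad\text{so that }|A_\circ|\le C\lambda^{-2}.
\]
Since $|\nu/N-t|\le1/N$, we have $\|F_\circ-F\|\le\lambda^6$. Thus the integer $d$ used at $(t,\omega)$ is at least $d(t,\omega)$. By Lemma \ref{ridge}(b), $\|\Sigma_\circ-\Sigma(t)\|\le C\lambda^5$. The tails of these two matrices therefore differ by at most $C\lambda^2$, and $|\Sigma_\circ^{1/2}-\Sigma(t)^{1/2}|\le C\lambda$ by Lemma \ref{sqrt}. Lemmas \ref{complete} and \ref{ridge}(c) now give, for every $t$,
\begin{equation}\label{ideal}
\|(A_\circ F_\circ A_\circ^*)^{1/2}-\Sigma(t)^{1/2}\|_2^2\le\frac C{\log(1/\lambda)},\qquad\|A_\circ F_\circ^{1/2}\|_2^2\le\tr\Sigma(t)+C\lambda .
\end{equation}

\emph{Step 2: smoothing.} Extend all functions as constants in $t$ beyond the ends of $[0,1]$. Let $\mathcal S$ denote convolution in $\omega$ with the Fej\'er kernel of degree $m-1$, and in $t$ with $m\varphi(m\,\cdot)$, where $\varphi$ is a fixed smooth probability density supported in $[-1,1]$. For $0<a<1$, both kernels have $a$th absolute moment at most $C_am^{-a}$. Define
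\[
A=\mathcal SB+\sum_{l=1}^J(\mathcal SG_l)e^{\ii lm\omega}.
\]
The first term is monic of degree less than $m$. The frequencies of the second lie in $\{1,\dots,L-1\}$. So $A$ is monic, and its coefficients are real by conjugate symmetry. Moreover $|\partial_t^qA|\le C_qm^q\lambda^{-2}$. Parseval's identity, the Cauchy--Schwarz inequality and $\lambda^{-2}\le L^{1/2}$ give \eqref{size}.

We claim that $\|A-A_\circ\|_2\le C\lambda/K$ for every $t$. By Lemma \ref{ridge}(b) and \eqref{holder},
\[
\|\mathcal SB-B\|_2\le C\lambda^{-3/2}Km^{-\kappa}\le C\lambda/K .
\]
The squared distance from a function $G$ to its arc means is at most $2\sup_{|h|\le\pi/N}\|G-G(\cdot+h)\|_2^2$. For fixed $t$, the index \eqref{tilt} takes at most two values. Hence Lemma \ref{ridge}(b) also gives $\|B-B_\circ\|_2\le C\lambda/K$.

It remains to treat the $G_l$. For fixed $t$, the tuple $(G_l(t,\cdot))_l$ has at most $2N+2$ jumps. The set of $\omega\in[0,\pi)$ with $\nu(t,\omega)\ne\nu(s,\omega)$ has length at most $\pi N|t-s|$; this is the purpose of \eqref{tilt}. So the tuples at $(t,\omega)$ and $(s,\omega+h)$ agree outside a set of frequencies of measure $CN(|t-s|+|h|)$. By Minkowski's inequality,
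\[
\Big\|\sum_l|\mathcal SG_l-G_l|\Big\|_2\le C\lambda^{-2}(N/m)^{1/2}\le C\lambda/K .
\]
This proves the claim.

Since $\|F\|\le C_*K$ and $\|F^{1/2}-F_\circ^{1/2}\|\le2\lambda^3$, we obtain $\|AF^{1/2}-A_\circ F_\circ^{1/2}\|_2\le C\lambda$. By Lemma \ref{AY}, both bounds in \eqref{ideal} therefore hold with $A,F$ in place of $A_\circ,F_\circ$.

\emph{Step 3: the white noise.} We have
\[
\Cov(Z_i,Z_k)=\sum_{j,j'}A_j(t_i)\Cov(r_{i-j},r_{k-j'})A_{j'}(t_k)^\top .
\]
Put $h=i-k$. The middle factor has norm at most $CKL^\tau(1+|h|)^{-\tau}$, and it is within $3KL(1+|h|)/n$ of $\Gamma(t_i,h-j+j')$. Together with \eqref{size} for $q=0,1$, this shows that $\{Z_i\}$ is $(\Lambda,\tau)$-regular with $\Lambda=CKL^{\tau+2}$ and local spectral density $AFA^*$. The condition on $n$ gives $p\Lambda n^{-\kappa/4}\le Cp/L\le C\lambda$. Lemma \ref{transfer} with $S=\Sigma(t_i)^{1/2}$ proves \eqref{white}. We also get $\EE|Z_i|^2\le\tr\Sigma(t_i)+C\lambda$.

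\emph{Step 4: comparison with other predictors.} Let $\mathbf C$ now be the covariance matrix of $(r_1,\dots,r_i)$, and let $\mathbf T$ be the Toeplitz matrix of $F(t_i,\cdot)$ of the same size. Consider the Schur complements
\[
\Omega=\{[(\mathbf C+\lambda)^{-1}]_{ii}\}^{-1},\qquad\Omega'=\{[(\mathbf T+\lambda)^{-1}]_{ii}\}^{-1}.
\]
Both have norm at most $2K$. Their variational characterization gives $\Omega'\ge\Sigma(t_i)$ and
\[
\tr\Omega\le\EE\Big|r_i-\sum_jG_jr_{i-j}\Big|^2+\lambda p+\lambda\sum_j|G_j|^2
\]
for the arbitrary matrices $G_j$ of \eqref{oracle}. The bound \eqref{comm}, applied to $\{r_k\}$, and the resolvent identity \eqref{resolvent} give $\|\Omega^{-1}-\Omega'^{-1}\|\le CK\lambda^{-2}n^{-\kappa/2}$. Hence $|\tr(\Omega-\Omega')|\le CpK^3\lambda^{-2}n^{-\kappa/2}\le C\lambda$. Since $\lambda p\le\lambda^{1/2}$, \eqref{oracle} follows. \done

The last lemma reduces arbitrary spectra to regular ones. For a polynomial filter $G$ write $G[y]_i=\sum_jG_jy_{i-j}$. If $y$ is stationary, the spectral representation gives
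\begin{equation}\label{filter}
\|G[y]_i\|_2\le\|G\|_\infty\|y_0\|_2 .
\end{equation}

\begin{lemma}\label{reduce}
Under Assumption \ref{A1}, let $r_i(t)$ be the first $p$ scores of $X_i(t)$, and let $\epsilon>0$. There are
\begin{itemize}
\item a scalar monic polynomial filter $Q$ with real coefficients,
\item a moving average $r_i'(t)=\sum_{|j|\le M}D_j(t)\xi_{i-j}$, where the matrices $D_j$ are Lipschitz in $t$ and $\xi$ is a white noise with identity covariance,
\item random vectors $r_i^{\rm s}(t)$ uncorrelated with $\xi$,
\end{itemize}
such that, for all $i,t$ and all polynomial filters $G$,
\[
\|r_i(t)-r_i'(t)-r_i^{\rm s}(t)\|_2\le2\epsilon,\qquad\|(GQ)[r(t)]_i-G[r'(t)]_i\|_2\le5\epsilon\|G\|_\infty .
\]
\end{lemma}

\pf{Proof} By uniform continuity, the piecewise linear interpolant of $t\mapsto r_i(t)$ on a fine grid is within $\epsilon$ of $r_i(t)$ in $\|\cdot\|_2$. Write it as $W(t)w_i$, where the stationary vector $w_i$ stacks the values on the grid, $W$ is Lipschitz and $\|W(t)\|\le1$. Decompose $w=w^{\rm a}+w^{\rm s}$ into uncorrelated parts with absolutely continuous and singular spectral measures. Let $g$ be the spectral density of $w^{\rm a}$, and let $\mu$ be the trace of the spectral measure of $w^{\rm s}$.

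Filter $w^{\rm a}$ by the pseudo-inverse of $g^{1/2}$, and add an independent standard white noise filtered by the projection onto $\ker g$. The result $\xi$ is a white noise with identity covariance, uncorrelated with $w^{\rm s}$, and $w^{\rm a}$ is obtained from $\xi$ by the two-sided filter $g^{1/2}$. Truncate this filter to get $w'$ with $\|w_i^{\rm a}-w_i'\|_2\le\epsilon$. Put $r_i'(t)=W(t)w_i'$ and $r_i^{\rm s}(t)=W(t)w_i^{\rm s}$. The first bound follows.

Choose a compact Lebesgue-null subset $E$ of the unit circle, symmetric under conjugation, with $\mu(E^c)<\epsilon^2$. Let $\phi$ be the function of Lemma \ref{fatou}. Averaging it with $\overline{\phi(\bar z)}$, we may assume that it has real Taylor coefficients. The functions $(1-\phi^k)/(1-\phi(0)^k)$ equal $1$ at the origin, vanish on $E$, tend to $1$ off $E$, and are bounded by $2+o(1)$. By dominated convergence, a Fej\'er mean $Q$ of one of them satisfies $\|Q\|_\infty\le3$ and
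\[
\|Q[w]_i-w_i^{\rm a}\|_2^2=\int|Q-1|^2\tr g+\int|Q|^2\,\dee\mu\le\epsilon^2 .
\]
Finally,
\[
Q[r(t)]-r'(t)=Q[r(t)-W(t)w]+W(t)(Q[w]-w^{\rm a})+W(t)(w^{\rm a}-w').
\]
The three terms are stationary, with norms at most $3\epsilon$, $\epsilon$ and $\epsilon$. Apply \eqref{filter} to each. \done

\section{Technical proofs of the main results}\label{appB}

\subsection{Proofs for Section \ref{sec2}}

\pf{Proof of Theorem \ref{main}} The functions $t\mapsto\|X_0(t)-\alpha^\top r_0(t)\|_2$ are continuous and decrease to zero as $p\to\infty$. By Dini's theorem we can fix $p$ such that $T_p^{1/2}\le\delta/2$ for all large $n$. Let $\lambda\le\min(1/2,p^{-2})$, and apply Lemma \ref{reduce} with $\epsilon=\lambda^3$.

The array $r_i'=r_i'(t_i)$ is a finite moving average with Lipschitz coefficients. It is therefore $(K,2)$-regular for some $K$ that depends on $\lambda$ but not on $n$. Since $r'$ and $r^{\rm s}$ are uncorrelated, $\EE|r_0'(t)|^2\le V:=(\sup_t\|X_0(t)\|_2+2)^2$, and $V$ does not depend on $\lambda$. Proposition \ref{core} gives a filter $A$, its output $Z_i'$ on $\{r_i'\}$, and a white noise $e_i$.

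Put $\widetilde A=AQ$, $b=L+\deg Q$, $\Psi_j=-\widetilde A_j$ and $Z_i=\sum_{j=0}^b\widetilde A_j(t_i)r_{i-j}$. The filters do not depend on $n$. So, by Assumption \ref{A1}, replacing $r_{i-j}$ by $r_{i-j}(t_i)$ in $Z_i$, and $r_{i-j}'$ by $r_{i-j}'(t_i)$ in $Z_i'$, causes errors that are $o(1)$ uniformly in $i$. Write $r_i^{\rm s}=r_i^{\rm s}(t_i)$. Lemma \ref{reduce} and $\|A(t,\cdot)\|_\infty\le C\lambda^{-2}$ give, for large $n$,
\begin{equation}\label{link}
\max_{b<i\le n}\|Z_i-Z_i'\|_2\le C\lambda,\qquad\max_{1\le i\le n}\|r_i-r_i'-r_i^{\rm s}\|_2\le C\lambda .
\end{equation}
With $\varepsilon_i=\alpha^\top e_i$, we have the orthogonal decomposition $R_i=\alpha^\top(Z_i-e_i)+(Y_i-\alpha^\top r_i)$. By \eqref{white} and \eqref{link},
\begin{equation}\label{final}
\EE|R_i|^2\le C/\log(1/\lambda)+T_p .
\end{equation}
Here $C$ depends only on $V$, so it suffices to choose $\lambda$ small. \done

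\pf{Proof of Theorem \ref{nogo}} Let $\eta_i$ be i.i.d.\ standard normal, and let $(x_i,w_i)$ be the stationary solution of
\[
x_i=(\eta_i+w_{i-1})/\sqrt2,\qquad w_i=(\eta_i-w_{i-1})/\sqrt2 .
\]
Let $a$ be a smooth function with $a=1$ on $[0,1/2]$ and $a=0$ on $[3/4,1]$. Put $Y_i=x_i\alpha_1+a(t_i)w_i\alpha_2$. This is a causal linear process with smooth, exponentially decaying coefficients, so the three assumptions hold.

The map $(\eta_i,w_{i-1})\mapsto(x_i,w_i)$ is orthogonal. By induction, $x_1,\dots,x_{i-1},w_{i-1}$ is an orthonormal basis of the span of $w_0,\eta_1,\dots,\eta_{i-1}$. This span contains the scores of $Y_1,\dots,Y_{i-1}$. Hence the first score of $Y_i-\widetilde Y_i$ has the form
\[
Z_i=y_i+\sum_{k<i}c_{ik}x_k,\qquad y_i=\eta_i/\sqrt2+\vartheta_iw_{i-1},
\]
for some numbers $c_{ik}$ and $\vartheta_i$. Let $e_i$ be the first score of $\varepsilon_i$, and suppose that both maxima in the theorem are at most $\delta=1/100$. Then $\|Z_i-e_i\|_2\le\delta$, and Bessel's inequality gives $(\sum_kc_{ik}^2)^{1/2}\le2\delta$. Thus $\|y_i-e_i\|_2\le3\delta$. Since $e_i$ and $e_{i+1}$ are uncorrelated,
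\[
\Big|\vartheta_{i+1}\Big(\frac12-\frac{\vartheta_i}{\sqrt2}\Big)\Big|=|\Cov(y_{i+1},y_i)|\le3\delta(\|y_i\|_2+\|y_{i+1}\|_2)+9\delta^2 .
\]
If $|\vartheta_i|\le1/3$, this yields $|\vartheta_{i+1}|/4\le3\delta(2+|\vartheta_{i+1}|)+9\delta^2$, and hence $|\vartheta_{i+1}|\le1/3$.

Because $a(t_b)=1$, we have $|\vartheta_{b+1}|=|\Cov(Z_{b+1},w_b)|\le2\delta$. By induction, $|\vartheta_n|\le1/3$. But $a(t_{n-j})=0$ for $0\le j\le b$, so $Z_n$ is $x_n$ minus a linear combination of earlier $x_k$. Therefore $\vartheta_n=1/\sqrt2$, a contradiction.

The same representation shows that $\EE Z_n^2\ge1$. On the other hand, the identity $w_i=x_i-\sqrt2w_{i-1}$ recovers $w_{n-1}$ from $Y_1,\dots,Y_{n-1}$, which leaves the forecast error $\eta_n/\sqrt2$. This proves the statement after Theorem \ref{forecast}. \done

\pf{Proof of Theorem \ref{rate}(i)} Put $\lambda=b^{-2\theta}$, so that $p\le\lambda^{-1/2}$, and put $r_i^{\rm s}=0$. Under Assumption \ref{A2} let $r_i'=r_i$. Under Assumption \ref{A3} let
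\[
M=\lceil\lambda^{-3/\beta}\rceil,\qquad r_i'(t)=\EE[r_i(t)\mid\eta_i,\dots,\eta_{i+1-M}],\qquad r_i'=r_i'(t_i).
\]
Conditional expectation preserves the variance and Lipschitz bounds, and covariances vanish from lag $M$ on. So this array is $(CM^2,2)$-regular. In both cases we may take $V=K^2$.

Apply Proposition \ref{core} to $\{r_i'\}$. Its integer $L$ is at most a constant times a fixed power of $1/\lambda$. If $\theta$ is small enough, then for all large $b$ we have $\lambda\le1/2$ and $L^{4(\tau+4)/\kappa}\le b<n$, where $\tau=2$ in the second case. In particular $L\le b^{1/20}$. Put $\Psi_j=-A_j$, with $\Psi_j=0$ for $j>L$. The derivative bounds follow from \eqref{size}.

Let $Z_i$ and $Z_i'$ be the outputs of $A$ on $\{r_i\}$ and $\{r_i'\}$. Under Assumption \ref{A2}, \eqref{link} is trivial. Under Assumption \ref{A3}, we have $\|r_i-r_i'\|_2\le K\lambda^3$. Freezing time at $t_i$ and using \eqref{size} and \eqref{filter} gives
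\[
\|Z_i-Z_i'\|_2\le C\lambda^{-2}M^{-\beta}+CL^2/n\le C\lambda .
\]
So \eqref{link} holds in both cases, and \eqref{final} proves the assertion. For the remaining bounded values of $b$, take zero kernels and zero noise, and enlarge $C$. \done

\pf{Proof of Theorem \ref{rate}(ii)} Put $\ell=b+1$, $\delta=1/\log\ell$ and $\varrho=\ell^{-4\tau}$, and fix an integer $s\ge4\tau+2$. Let $\gamma_0$ be the autocovariance with spectral density $f(\omega)=(\cos\delta-\cos\omega)_+^{s+1}$. Then $|\gamma_0(h)|\le C(1+|h|)^{-s}$, uniformly in $\delta$. Let
\[
\gamma_1(h)=\mathbf 1\{\ell\text{ divides }h\}\,(1-|h|/\ell^4)_+ ,
\]
which is a product of two autocovariances. Take $Y_i=x_i\alpha_1$, where $x$ is stationary Gaussian with autocovariance $\gamma_0+\varrho\gamma_1$. This autocovariance is bounded by $C(1+|h|)^{-\tau}$, so a fixed multiple of $Y$ satisfies Assumption \ref{A2}.

The first score of $Y_i-\widetilde Y_i$ is $Z_i=a_i[x]_i$ for a scalar monic filter $a_i$ of degree at most $b$. Since $\gamma_1(h)=0$ for $0<|h|\le b$, Jensen's inequality gives
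\begin{equation}\label{szego}
\EE Z_i^2=\int|a_i|^2(f+\varrho)\ge\exp\int\log(f+\varrho)\ge\sigma^2>0,
\end{equation}
with $\sigma$ independent of $b$. Indeed, $[-\delta,\delta]$ contributes $-4\tau/\pi$ to the logarithmic integral, and elsewhere $\cos\delta-\cos\omega\ge(|\omega|-\delta)^2/C$.

Let $n_0=\lceil20\ell\log\ell\rceil$, which is at most $\min(n,\ell^2)$ for large $b$. Let $n_1=n_0+\ell$. In the covariance matrix of $x_1,\dots,x_{n_0}$, replace $\gamma_1(h)$ by $\mathbf 1\{\ell\text{ divides }h\}$, and $\gamma_0(h)$ by
\[
\sum_{k\in\mathbb Z}\gamma_0(h+kn_1)=\frac1{n_1}\sum_{j=1}^{n_1}f(2\pi j/n_1)e^{-2\pi\ii jh/n_1}.
\]
The difference has absolute row sums at most $\varrho/\ell+C\ell^{1-s}\le C\varrho/\ell$. Since $f$ vanishes on $[-\delta,\delta]$, the new matrix has rank $d\le n_0(1-\delta/\pi)+2\ell+1$. So the $(d+1)$th largest eigenvalue of the original matrix is at most $C\varrho/\ell$. Let $\mathcal V$ be the span of the first $d$ principal components of $(x_1,\dots,x_{n_0})$. By \eqref{szego}, for $b<i\le n_0$,
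\[
\operatorname{dist}(Z_i,\mathcal V)^2\le C\varrho\|a_i\|_2^2/\ell\le C\,\EE Z_i^2/\ell .
\]

Let $e_i$ be the first score of the noise, and put $R=\max_i\|R_i\|_2$. We may assume $R\le\sigma/2$, so that $\|e_i\|_2\ge\|Z_i\|_2/2$. The variables $e_i/\|e_i\|_2$, $b<i\le n_0$, are orthonormal, and each is within $2R/\sigma+C\ell^{-1/2}$ of $\mathcal V$. By Bessel's inequality, their squared distances from $\mathcal V$ add up to at least
\[
n_0-b-d\ge\delta n_0/\pi-3\ell\ge\delta n_0/6 .
\]
Hence $2R/\sigma+C\ell^{-1/2}\ge(\delta/6)^{1/2}$, which proves the assertion. \done

\begin{remark}\label{echo}
Let $n$ be even, and let $x_1,\dots,x_n$ consist of $n/2$ independent standard normal variables, repeated twice. With $\Gamma(t,h)=\mathbf 1\{h=0\}$ and $K=2$, all conditions of Definition \ref{reg} hold except decay of the actual covariances. For $b\le n/4$ there are at least $3n/4$ residuals $Z_i$, each of variance at least $1$, in a space of dimension $n/2$. The Bessel argument above shows that $\max_i\|R_i\|_2$ is bounded away from zero.
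\end{remark}

\pf{Proof of Proposition \ref{updc}} For $\tau>1$, the convolution of $(1+|h|)^{-\tau}$ with itself is at most $C(1+|h|)^{-\tau}$. Lemma \ref{jaffard} and the Yule--Walker equations therefore give $\|\Phi_j(t)\|\le C(1+j)^{-\tau}$. Fix $i>b$, and put $A_0=I$, $A_j=-\Phi_j(t_i)$ and $Z_i=\sum_{j=0}^bA_jx_{i-j}$. For $1\le h<i$, the matrices
\[
U_h=\Cov(Z_i,x_{i-h})=\sum_jA_j\Cov(x_{i-j},x_{i-h})
\]
satisfy $\|U_h\|\le Ch^{-\tau}$. Let $h_0=n^{1/(\tau+1)}$. For $h\le\min(b,h_0)$, subtract $\sum_jA_j\Gamma(t_i,h-j)=0$ to obtain
\[
\|U_h\|\le\frac{Ch_0}n\sum_{j\le h_0}\|A_j\|+C\sum_{j>h_0}\|A_j\|(1+|h-j|)^{-\tau}\le Ch_0^{-\tau}.
\]
Thus $\sum_h\|U_h\|^2\le C\min(b,h_0)^{1-2\tau}$. The vector $Z_i-\epsilon_i$ is the projection of $Z_i$ on $x_1,\dots,x_{i-1}$, so its covariance matrix is at most $K\sum_hU_hU_h^\top$. Hence $\EE|D(Z_i-\epsilon_i)|^2\le K^2\sum_h\|U_h\|^2$. The result follows from $R_i=\alpha^\top D(Z_i-\epsilon_i)+(Y_i-\alpha^\top r_i)$. \done

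\subsection{Proof for Section \ref{sec3}}

\pf{Proof of Theorem \ref{forecast}} Use the kernels constructed above, for which \eqref{link} holds. Let $G_j$ be the $p\times p$ matrix of $g_j$ in the basis, so that $\sum_j|G_j|\le\mathcal N(g)$. Put $E_i=\|r_i'-\sum_jG_jr_{i-j}'\|_2$. Take the first $p$ scores of $Y_i-\widehat Y_i$, and recall that $r^{\rm s}$ is uncorrelated with $r'$. By \eqref{link},
\[
\|Y_i-\widehat Y_i\|_2\ge E_i-C\lambda\{1+\mathcal N(g)\}-\mathcal N(g)T_p^{1/2}.
\]
By \eqref{link} and \eqref{oracle},
\[
\|Y_i-\widetilde Y_i\|_2\le\|Z_i'\|_2+C\lambda+T_p^{1/2}\le E_i+\lambda^{1/2}\mathcal N(g)+C\lambda^{1/4}+T_p^{1/2}.
\]
So the assertion holds with $\Delta=C\lambda^{1/4}+T_p^{1/2}$. In Theorem \ref{main} this is at most $\delta$ once $\lambda$ is small. In Theorem \ref{rate}(i) we have $\lambda^{1/4}=b^{-\theta/2}$, and bounded values of $b$ are covered by enlarging $C$. \done

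\section{Some auxiliary lemmas}\label{appC}

The first lemma is a commutator inequality of a known type; see \cite{BK}. We include the short proof.

\begin{lemma}\label{sqrt}
If $\mathbf C,\mathbf T\ge0$ and $\|\chi\|\le1$, then $\|\mathbf C^{1/2}\chi-\chi\mathbf T^{1/2}\|\le2\|\mathbf C\chi-\chi\mathbf T\|^{1/2}$.
\end{lemma}

\pf{Proof} Let $x=\|\mathbf C\chi-\chi\mathbf T\|$. For $s>0$ the matrix
\begin{equation}\label{resolvent}
E_s=\chi(\mathbf T+s)^{-1}-(\mathbf C+s)^{-1}\chi=(\mathbf C+s)^{-1}(\mathbf C\chi-\chi\mathbf T)(\mathbf T+s)^{-1}
\end{equation}
has norm at most $\min(2/s,x/s^2)$. Hence $\mathbf C^{1/2}\chi-\chi\mathbf T^{1/2}=\pi^{-1}\int_0^\infty s^{1/2}E_s\,\dee s$ has norm at most $4\sqrt{2x}/\pi\le2\sqrt x$. \done

\begin{lemma}[Araki and Yamagami {\cite[Theorem 1]{AY}}]\label{AY}
For square matrices $X$ and $W$, $|(XX^*)^{1/2}-(WW^*)^{1/2}|\le\sqrt2\,|X-W|$.
\end{lemma}

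\begin{lemma}[Fatou; see {\cite[Chapter 6]{Hoffman}}]\label{fatou}
For every compact Lebesgue-null subset $E$ of the unit circle there is a function $\phi$, continuous on the closed unit disc and analytic inside, with $\phi=1$ on $E$ and $|\phi|<1$ elsewhere.
\end{lemma}

\begin{lemma}[Jaffard's lemma for block matrices]\label{jaffard}
Let $\mathbf M\ge I/K$ be a finite block matrix with $\|\mathbf M_{kl}\|\le K(1+|k-l|)^{-\tau}$, where $K\ge1$ and $\tau>1$. Then $\|(\mathbf M^{-1})_{kl}\|\le C(1+|k-l|)^{-\tau}$, with $C$ depending only on $K$ and $\tau$.
\end{lemma}

\pf{Proof} By \cite[Theorem II.12]{KB}, if an operator-valued matrix indexed by $\mathbb Z$ has this decay and is invertible on $\ell^2(\mathbb Z;\mathcal H)$, then its inverse has the same order of decay. If no uniform $C$ existed, we could extend a sequence of counterexamples to $\mathbb Z$ by identity blocks and take their blockwise direct sum. This would contradict that theorem. \done

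\end{document}
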